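# Optimal rates for exponential family regression based on linked data with mismatch error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Errors in record linkage attach some responses to the covariates of the wrong unit. For a generalized linear model with $d$ parameters, $n$ linked pairs and $k$ mismatches, Wang, Ben-David and Slawski proved the error bound $\sqrt{(d+k)\log(n)/n}$. We determine the optimal dependence on $k$ and show that it is governed by the curvature of the variance function.

If linkage does not depend on the data, the minimax rate is $\sqrt{nd}/(n-k)+\sqrt{k}/n^{3/4}$ for every exponential family that is not binary, as long as $n-k\ge\sqrt{nd\log n}$. If linkage may depend on the covariates in an arbitrary way, a small constant fraction of mismatches still permits consistent estimation. The optimal rate is then $1/\log n$ for Gamma and negative binomial response and $\log\log n/\log n$ for Poisson and Gaussian response, whereas consistency is impossible for binomial response. The estimators run in polynomial time and require neither $k$ nor the distribution of the covariates.

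*Keywords:* Record linkage, Generalized linear models, Minimax rates, Overdispersion, Polynomial approximation

## 1 Introduction

Data sets are often assembled from files that share no reliable identifier. When the response comes from one file and the covariates from another, each false link yields a pair that does not follow the regression model, and the fitted coefficients are biased [2]. The classical corrections of Lahiri and Larsen [3] and of Chambers [4] rely on information about the linkage process. An analyst who receives only the merged file usually lacks this information.

Wang, Ben-David and Slawski [1], extending work on linear regression [5], study generalized linear models (GLMs) in this situation. They give each observation its own offset and penalize the offsets in $\ell_1$-norm. Their main theorem bounds the estimation error by

$$
C\sqrt{\frac{(d+k)\log n}{n}},\qquad\text{provided that } d+k\lesssim \frac{n}{\log n}. \tag{1}
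$$

Each mismatch thus costs as much as an additional parameter. But a mismatched response is not an arbitrary outlier: it comes from the correct exponential family, only with the wrong mean. This paper uses that fact to obtain optimal rates.

**Contributions.** Let $\alpha=k/n$, let $V$ be the variance function, and put $u=16+k/\sqrt n$. For bounded covariates, as assumed in [1], and $\alpha$ below a constant, we show that the minimax error is of the order of $n^{-1/2}$ plus the term in the following table.

| Response | $V''$ | Linkage independent of the data | Linkage depends on the covariates |
|---|---|---|---|
| Bernoulli | $-2$ | $\alpha$ | $\alpha$ |
| Binomial, two or more trials | in $(-2,0)$ | $\sqrt\alpha\,n^{-1/4}$ | $\alpha$ |
| Poisson, Gaussian | $0$ | $\sqrt\alpha\,n^{-1/4}$ | $\alpha\log\log u/\log u$ |
| Gamma, negative binomial | $>0$ | $\sqrt\alpha\,n^{-1/4}$ | $\alpha/\log u$ |

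Theorem 1 concerns independent linkage. It covers every non-binary exponential family, general links, unknown sub-Gaussian designs of growing dimension, and mismatch fractions tending to one. If the slope is bounded away from zero and $\alpha$ away from one, it gives the rate $\sqrt{d/n}$ of correctly linked data. Theorem 2 concerns covariate-dependent linkage, again in growing dimension. Theorem 3 supplies the lower bounds.

**Related work.** Bounds sharper than (1) are available from robust regression. In the linear model with corrupted responses, the rate $\sqrt{d/n}+\alpha$ is attained up to logarithmic factors [10, 11]. For Poisson and binomial regression, trimmed maximum likelihood has error $\alpha^{1-o(1)}$ in large samples [12]. None of these bounds tends to zero for fixed $\alpha$. Diakonikolas et al. [13] obtain the rate $\sqrt{d/n}+\alpha/\sqrt{\log(e+n\alpha^2/d)}$ in the Gaussian linear model when a random subset of the responses is corrupted. Their estimator is not computationally efficient, and they give evidence that efficient methods cannot improve on $\alpha$ in their model.

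For mismatches unrelated to the data, Slawski et al. [6, 7] fit a two-component mixture by the EM algorithm. In [7], asymptotic normality of the global maximizer is stated under regularity conditions, for a fixed parameter in fixed dimension. Theorem 1 is non-asymptotic, uniform in the parameter, and concerns an estimator that can be computed. Fang and Li [8] study permutation recovery in GLMs with multivariate response. Chen et al. [9] obtain learning guarantees when a graph of candidate links is given.

Several of our tools are borrowed.

- Section 2 starts from Chambers' estimating equation [4]. The overdispersion of mixtures and the score statistic that detects it are classical [15, 16], and moments of the response were used for shuffled linear regression in [14].
- Section 3 uses unbiased estimation of polynomials [17] in the manner of [18, 19], and Lepski's method [23]. That outliers which merely shift a Gaussian mean permit logarithmic gains is known for location problems [20, 21, 22].
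- The lower bounds use moment matching [18, 19] and a second moment calculation for broken samples [24, 25].

### 1.1 Problem Statement

Let $(\mathbf x_j,y_j^*)$, $1\le j\le N$, be independent copies of $(\mathbf x,y^*)\in\mathbb R^d\times\mathbb R$, where $d\ge2$ and the first entry of $\mathbf x$ equals one. With $\eta^*=\mathbf x^\top\beta^*$, we suppose that

$$
\mathbf E[y^*\mid\mathbf x]=\mu^*=h(\eta^*),\qquad \operatorname{Var}(y^*\mid \mathbf x)=V(\mu^*). \tag{2}
$$

The inverse link $h$ and the variance function $V$, which includes the dispersion parameter, are known. The merged file consists of $(\mathbf x_i,y_i)$, $1\le i\le n$, where $3\le n\le N$ and $y_i=y^*_{\pi^*(i)}$ for an unknown injective map $\pi^*$. Pair $i$ is a mismatch if $\pi^*(i)\ne i$. We consider two linkage mechanisms.

**(L1)** The map $\pi^*$ is fixed and has $k<n$ mismatches. By conditioning, this covers random maps that are independent of the data.

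**(L2)** The map $\pi^*$ has at most $k$ mismatches and may depend on all covariates, on $\beta^*$, and on auxiliary randomness. Given the covariates and $\pi^*$, the $y_j^*$ are independent and follow the GLM.

Mechanism (L2) includes linkage within blocks defined by covariates, with the blocks hidden from the analyst.

**Outline.** Sections 2 and 3 treat (L1) and (L2), respectively. Section 4 contains the lower bounds, Section 5 compares the results with (1), and Section 6 concludes. Proofs are in the appendix.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm and $a\wedge b=\min\{a,b\}$. The norm of $\beta$ without its intercept is $s(\beta)$, and $s=s(\beta^*)$. For a failure probability $\delta\in[1/n,1/2]$, put

$$
\alpha=\frac kn,\qquad \rho=1-\alpha,\qquad \nu=\sqrt{\frac{\log(1/\delta)}{n}},\qquad \epsilon=\sqrt{\frac{d+\log(1/\delta)}{n}}.
$$

A tilde denotes an independent copy. Positive constants $c,C,\lambda_0,\ldots$ depend only on the response family, the link, and the constants and intervals in the assumptions. They never depend on $n,N,d,k,\delta$ or the tuning parameter $\lambda$. The values of $c$ and $C$ may change between occurrences.

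## 2 Estimation of the regression parameter

Throughout this section we assume (L1).

### 2.1 Approach

For $\gamma\ge1$, define the corrected average

$$
\mathbb E_\gamma f=\frac\gamma n\sum_{i=1}^n f(\mathbf x_i,y_i)-\frac{\gamma-1}{n^2}\sum_{i,i'=1}^n f(\mathbf x_i,y_{i'}).
$$

It estimates $t\,\mathbf Ef(\mathbf x,y^*)+(1-t)\,\mathbf Ef(\mathbf x,\tilde y^*)$, where $t=\gamma\rho$. With $H'=h$ and a known bound $B\ge\|\beta^*\|$, let

$$
\widehat\beta_\gamma\in\operatorname*{argmin}_{\|\beta\|\le B}\ell_\gamma(\beta),\qquad \ell_\gamma(\beta)=\mathbb E_\gamma\big[H(\mathbf x^\top\beta)-y\,\mathbf x^\top\beta\big]. \tag{3}
$$

The equation $\nabla\ell_\gamma=0$ is Chambers' equation for exchangeable linkage error. The value $\gamma=1$ gives the naive fit, and the unknown value $\gamma=1/\rho$ removes the bias.

To find this value, we increase $\gamma$ until the corrected data are no longer overdispersed. For $\mu=h(\eta)$, put

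$$
q(y,\eta)=(y-\mu)^2-V'(\mu)(y-\mu)-V(\mu).
$$

If $y$ has mean $\mu_1=h(\eta_1)$ and variance $V(\mu_1)$, Taylor's formula gives

$$
\mathbf E\,q(y,\eta)=\int_{\mu}^{\mu_1}\{2+V''(w)\}(\mu_1-w)\,dw=:\mathcal B(\eta_1,\eta). \tag{4}
$$

If $V''>-2$, this is positive unless $\eta_1=\eta$. Our statistic is

$$
\widehat D_\gamma(\beta)=\mathbb E_\gamma\big[e^{-(\mathbf x^\top\beta)^2}q(y,\mathbf x^\top\beta)\big].
$$

The weight controls large fitted values. For $t<1$ and $s>0$, the population version of $\widehat D_\gamma$ is positive at *every* $\beta$, while for $t=1$ it vanishes at $\beta^*$. The first zero along the path therefore identifies the correct $\gamma$, whatever the design.

### 2.2 Computation

**Algorithm 1.** For $\gamma=n/(n-j)$, $j=0,1,\ldots,n-1$, in this order, compute $\widehat\beta_\gamma$. Return $\widehat\beta=\widehat\beta_\gamma$ as soon as

$$
\widehat D_\gamma(\widehat\beta_\gamma)\le\lambda\big\{\nu+\gamma\epsilon\,s(\widehat\beta_\gamma)+\gamma^2\epsilon^2\big\}. \tag{5}
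$$

If (5) never holds, return the fit for $\gamma=1$.

The algorithm solves at most $n$ convex problems. Each is a fit to the rescaled responses $\bar y+\gamma(y_i-\bar y)$.

### 2.3 Analysis

**Assumptions and Conditions.**

**(A)** For all $v$, the sub-Gaussian norm of $\mathbf x^\top v$ is at most $K\|v\|$. Moreover, $\mathbf E\mathbf x\mathbf x^\top\succeq\sigma_{\min}I_d$ and $\|\beta^*\|\le B$.

**(C1)** We have $h\in C^1(\mathbb R)$, $h'>0$, and $V\in C^2(h(\mathbb R))$. For a constant $A$, it holds that $h'(\eta)+|V''(h(\eta))|\le Ae^{A|\eta|}$ and $\mathbf E|y^*|^{16}\le A$.

**(C2)** $V''>-2$ on $h(\mathbb R)$.

Under (A), both conditions hold for Poisson, negative binomial and Gamma regression with log link, for linear regression with Gaussian errors, and for logistic regression with two or more trials. The linear predictor need not be bounded. Only the moment specification (2) is used, so quasi-likelihood models are included.

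To cover all exponential families, consider the following condition. It corresponds to the boundedness of $\mathbf x$ and $\beta^*$ imposed in [1].

**(C3)** The response follows an exponential family. Almost surely, $\eta^*$ lies in a compact interval $I_0$ contained in the interior of a known compact interval $I$. On $I$, the function $h$ is $C^2$, has $h'>0$, and takes values in the interior of the mean space.

Under (C3), continue $h$ affinely outside $I$, and continue $V$ with constant second derivative outside $h(I)$. The model is unchanged, and (C1) holds. The third and fourth cumulants of the family are $VV'$ and $V(V'^2+VV'')$. Hence, when $y$ has mean $\mu=h(\eta)$,

$$
\mathbf E\,q(y,\eta)^2=V(\mu)^2\{2+V''(\mu)\}.
$$

This identity underlies Pearson's inequality between skewness and kurtosis. A quadratic has at most two roots, so **(C2) holds for every exponential family with at least three support points**.

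**Proposition 1.** *Assume (L1), (A) and (C1). With probability at least $1-\delta/2$, for all $\gamma\ge1$,*

$$
\|\widehat\beta_\gamma-\beta^*\|\le C\big(|1-\gamma\rho|\,s+\gamma\epsilon\big).
$$

**Theorem 1.** *Assume (L1), (A), (C1) and (C2). There are constants $\lambda_0,C$ such that for $\lambda\ge\lambda_0$, the output of Algorithm 1 satisfies*

$$
\|\widehat\beta-\beta^*\|\le C\lambda\Big\{\frac{\epsilon}{\rho}+\Big(\alpha s\wedge\frac{\nu}{s}\Big)\Big\}\le C\lambda\Big\{\frac\epsilon\rho+\sqrt{\alpha\nu}\Big\}
$$

*with probability at least $1-\delta$.*

For fixed $\delta$, the last bound is of order $\sqrt{nd}/(n-k)+\sqrt k/n^{3/4}$. Its second term arises only from weak signals: if $s\gtrsim d^{-1/2}$, the first bound is of order $\sqrt{nd}/(n-k)$.

## 3 Mismatches that depend on the covariates

Under (L2), the bias can point in any direction, so rescaling cannot remove it. In this section we assume (C3), and the response is Gaussian, Poisson, Gamma, negative binomial or binomial.

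### 3.1 Approach

If the means $\mu^*_{\pi^*(i)}$ were observed, a Huber score with threshold $1/l$ would have bias of order $\alpha/l$. We replace this score by a polynomial, which can be estimated without bias from $y_i$. The estimate remains unbiased for mismatched pairs, since their responses belong to the same family.

Let $R$ be the length of $h(I)$. For odd $l$, let $T_l$ be the Chebyshev polynomial of degree $l$, and put

$$
p_l(u)=\int_0^u\Big(\frac{T_l(w/R)}{l\,w/R}\Big)^2dw.
$$

This is an odd polynomial of degree $2l-1$, and $p_1(u)=u$. For $|v|\le1$, we have $|T_l(v)|=|\sin(l\arcsin v)|\le 1\wedge l|v|$. For $|v|\le1/l$, we also have $|T_l(v)|\ge 2l|v|/\pi$. Integration gives

$$
\tfrac25\big(|u|\wedge \tfrac Rl\big)\le \operatorname{sign}(u)\,p_l(u)\le 2\big(|u|\wedge \tfrac Rl\big),\qquad |u|\le R. \tag{6}
$$

The following statistics $g_b(y)$ are unbiased for the $b$-th power of the mean. Here $(y)_b=y(y-1)\cdots(y-b+1)$ and $g_0=1$.

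| Family | $V(\mu)$ | $g_b(y)$ |
|---|---|---|
| Gaussian | $\sigma^2$ | $\mathbf E_Z(y+\mathrm i\sigma Z)^b$, $Z\sim N(0,1)$ |
| Poisson | $\mu$ | $(y)_b$ |
| Gamma | $\mu^2/\kappa$ | $y^b/\prod_{j=0}^{b-1}(1+j/\kappa)$ |
| Negative binomial | $\mu+\mu^2/\kappa$ | $(y)_b/\prod_{j=0}^{b-1}(1+j/\kappa)$ |

For binomial response, only $l=1$ and $g_1(y)=y$ are used. Let $h_I(\eta)$ be the value of $h$ at the point of $I$ closest to $\eta$. Expand $p_l(\mu'-\mu)=\sum_{a,b}c_{ab}\,\mu^a\mu'^b$, and define the estimating function

$$
U_l(\beta)=\frac1n\sum_{i=1}^n\mathbf x_i\sum_{a+b\le 2l-1}c_{ab}\,h_I(\mathbf x_i^\top\beta)^a\,g_b(y_i). \tag{7}
$$

A larger $l$ lowers the bias and raises the variance. If the standard deviation may grow by a factor $u$, the affordable degree is of the order

$$
\Gamma(u)=\begin{cases}\log(16+u)&\text{Gamma, negative binomial},\\ \log(16+u)/\log\log(16+u)&\text{Gaussian, Poisson},\\ 1&\text{binomial}.\end{cases}
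$$

### 3.2 Computation

**Algorithm 2.** Let $J$ be the largest integer $j\ge0$ with $2^j\epsilon\le1$, or $J=0$ if there is none.

1. For $0\le j\le J$, let $l_j$ be the largest odd integer not exceeding $1+\Gamma(2^j)/\lambda$. Starting from zero, perform $\lceil\lambda^2l_j\log n\rceil$ updates
$$\beta\leftarrow\operatorname{Proj}_{\{\|\beta\|\le B\}}\big(\beta+\lambda^{-1}U_{l_j}(\beta)\big).$$
Call the result $\widehat\beta^{(j)}$.
2. Return $\widehat\beta=\widehat\beta^{(j)}$ for the smallest $j$ such that $\|\widehat\beta^{(j)}-\widehat\beta^{(j')}\|\le\lambda2^{j'}\epsilon$ for all $j\le j'\le J$.

For fixed $\lambda$, this takes $O(nd\operatorname{polylog}n)$ operations.

### 3.3 Analysis

Let $r\in[1,\infty]$ be an almost sure bound on $\|\mathbf x\|$, and put

$$
\alpha_r=\alpha\big(r\wedge\sqrt{\log(e/\alpha)}\big).
$$

The algorithm does not use $r$. In the setting of [1], $r$ is a constant and $\alpha_r\asymp\alpha$.

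**Theorem 2.** *Assume (L2), (A) and (C3) for one of the five families above. There are constants $c_0,\lambda_0,C$ such that for $k\le c_0n$ and $\lambda\ge\lambda_0$, the output of Algorithm 2 satisfies*

$$
\|\widehat\beta-\beta^*\|\le C\lambda^2\Big\{\epsilon+\frac{\alpha_r}{\Gamma(\alpha_r/\epsilon)}\Big\}
$$

*with probability at least $1-\delta$.*

Except for binomial response, the estimator is therefore consistent whenever $d=o(n)$. This holds even if an adversary who knows the covariates and $\beta^*$ places $c_0n$ mismatches.

## 4 Lower bounds

Fix a family, a link and intervals as in (C3), and suppose that the interior of $I_0$ contains a point $b_0$ with $|b_0|<B$. Let $\sigma_{\min}\le1/4$, and let $K$ exceed a universal constant. Consider all models that satisfy (A) and (C3), have $N=n$ and $\|\mathbf x\|\le\sqrt d$, and have at most $k<n$ mismatches. We call an error $\varrho$ *unavoidable* if, for a constant $c$, every estimator satisfies $\mathbf P(\|\widehat\beta-\beta^*\|\ge c\varrho)\ge1/5$ in one of these models.

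**Theorem 3.** *The following errors are unavoidable.*

*(a) Under (L1), for every exponential family:*
$$\Big(\frac{\sqrt{nd}}{n-k}\wedge\frac1{\sqrt{\log n}}\Big)+\frac{\sqrt k}{n^{3/4}}.$$

*(b) Under (L1), for Bernoulli response: $k/n$.*

*(c) Under (L2), for $d\ge3$ and the five families of Section 3: $\alpha/\Gamma(\alpha\sqrt n)$.*

Part (a) matches Theorem 1 whenever $n-k\ge\sqrt{nd\log n}$. For Bernoulli response and $d\log n\le n$, parts (a) and (b) match Proposition 1 with $\gamma=1$, so the naive fit is already minimax. Part (b) uses a binary covariate. For richer designs, the shape of the link can restore identifiability, as it does for misclassified outcomes [26].

Parts (a) and (c) match Theorem 2 for bounded covariates and all $k\le c_0n$. They also match it for $d\le n^{1-c}$ when $\alpha$ is a small constant. The construction for (c) needs only two hidden blocks, each shuffled uniformly at random.

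## 5 Comparison to $\ell_1$-penalization

Take $\delta=1/n$, the order of the failure probability in [1], and let $k\le n/2$. Under (L1), Theorem 1 bounds the squared error by a multiple of

$$
\frac{d+\log n+k\sqrt{\log(n)/n}}{n},
$$

compared with $(d+k)\log(n)/n$ in (1). The cost of each mismatch falls by a factor $\sqrt{n\log n}$. Under (L2), Theorem 2 replaces the term $\sqrt{\alpha\log n}$ by $\alpha_r/\Gamma(\alpha_r/\epsilon)$. Both results remove the restriction $k\lesssim n/\log n$.

The bound (1) also covers the offsets $\xi_i^*=n^{-1/2}(\mathbf x_{\pi^*(i)}-\mathbf x_i)^\top\beta^*$. Under (C3), $\|\xi^*\|\le C\sqrt\alpha$. In the setting of either theorem, $(\widehat\beta,0)$ therefore estimates $(\beta^*,\xi^*)$ with error $O(\sqrt{(d+k+\log n)/n})$, so the bound for the full parameter is improved as well.

In return, our estimators use the dispersion parameter and the bound $B$, and under (C3) the interval $I$. Our constants depend on $B$, whereas for Gaussian response (1) holds at any signal strength. Linkage that depends on the responses is not covered.

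## 6 Conclusion

The curvature of the variance function determines the cost of mismatch error. Under independent linkage, $V''>-2$ makes the mismatch rate estimable. Under covariate-dependent linkage, the sign of $V''$ separates three rates among the standard families.

Some questions remain open. For unbounded covariates, Theorems 2 and 3(c) differ by the factor $\sqrt{\log(e/\alpha)}$ and by the presence of $d$ in the argument of $\Gamma$. We have not treated unknown dispersion. The constants are not optimized, and a practical choice of $\lambda$ would require numerical study.

## References

[1] Z. Wang, E. Ben-David, M. Slawski. Estimation in exponential family regression based on linked data contaminated by mismatch error. arXiv:2010.00181, 2020.

[2] J. Neter, E. Maynes, R. Ramanathan. The effect of mismatching on the measurement of response errors. *J. Amer. Statist. Assoc.* 60, 1965.

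[3] P. Lahiri, M. Larsen. Regression analysis with linked data. *J. Amer. Statist. Assoc.* 100, 2005.

[4] R. Chambers. Regression analysis of probability-linked data. *Official Statistics Research Series* 4, 2009.

[5] M. Slawski, E. Ben-David. Linear regression with sparsely permuted data. arXiv:1710.06030, 2017.

[6] M. Slawski, G. Diao, E. Ben-David. A pseudo-likelihood approach to linear regression with partially shuffled data. arXiv:1910.01623, 2019.

[7] M. Slawski, B. West, P. Bukke, Z. Wang, G. Diao, E. Ben-David. A general framework for regression with mismatched data based on mixture modeling. arXiv:2306.00909, 2023.

[8] G. Fang, P. Li. Regression with label permutation in generalized linear model. arXiv:2206.11775, 2022.

[9] A. Chen, C. Gentile, H. Kaplan, T. Koren. Supervised learning with hidden correspondences. arXiv:2612.02241, 2026.

[10] A. Dalalyan, P. Thompson. Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator. arXiv:1904.06288, 2019.

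[11] G. Chinot. ERM and RERM are optimal estimators for regression problems when malicious outliers corrupt the labels. arXiv:1910.10923, 2019.

[12] P. Awasthi, A. Das, W. Kong, R. Sen. Trimmed maximum likelihood estimation for robust learning in generalized linear models. arXiv:2206.04777, 2022.

[13] I. Diakonikolas, C. Gao, D. Kane, A. Pensia, D. Xie. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228, 2026.

[14] A. Abid, A. Poon, J. Zou. Linear regression with shuffled labels. arXiv:1705.01342, 2017.

[15] M. Shaked. On mixtures from exponential families. *J. Roy. Statist. Soc. B* 42, 1980.

[16] D. R. Cox. Some remarks on overdispersion. *Biometrika* 70, 1983.

[17] C. Morris. Natural exponential families with quadratic variance functions: statistical theory. *Ann. Statist.* 11, 1983.

[18] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.

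[19] T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 2011.

[20] A. Carpentier, S. Delattre, E. Roquain, N. Verzelen. Estimating minimum effect with outlier selection. *Ann. Statist.* 49, 2021.

[21] S. Kotekal, C. Gao. Optimal estimation of the null distribution in large-scale inference. *IEEE Trans. Inform. Theory*, 2025.

[22] I. Diakonikolas, G. Iakovidis, D. Kane, T. Pittas. Efficient multivariate robust mean estimation under mean-shift contamination. *ICML*, 2025.

[23] O. Lepskii. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 1990.

[24] Z. Bai, T. Hsing. The broken sample problem. *Probab. Theory Related Fields* 131, 2005.

[25] S. Jiao, Y. Wu, J. Xu. The broken sample problem revisited: proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619, 2025.

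[26] R. Duan, Y. Ning, J. Shi, R. Carroll, T. Cai, Y. Chen. On the global identifiability of logistic regression models with misclassified outcomes. arXiv:2103.12846, 2021.

[27] U. Einmahl, D. Li. Characterization of LIL behavior in Banach space. *Trans. Amer. Math. Soc.* 360, 2008.

[28] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[29] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Proofs of Proposition 1 and Theorem 1

Supporting lemmas are collected in Appendix D. We call an event *likely* if it has probability at least $1-\delta/100$. Fewer than fifty such events are used in this section, and we work on their intersection. A bar denotes an average over the merged file.

Pair $i$ involves the units $i$ and $\pi^*(i)$. Since $\pi^*$ is injective, each pair shares a unit with at most two other pairs. A graph of maximum degree two can be colored with three colors. Hence the pairs split into three groups, each consisting of independent pairs, and Lemma D.1 applies to averages over the merged file.

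### A.1 Proof of Proposition 1

All estimates lie in the ball of radius $B$, so we may assume that $\epsilon$ is below a small constant. By Lemma D.2(a), it is likely that

$$
\nabla^2\ell_\gamma(\beta)=\frac1n\sum_i h'(\mathbf x_i^\top\beta)\,\mathbf x_i\mathbf x_i^\top\succeq cI_d\qquad\text{for all }\|\beta\|\le B.
$$

The optimality condition for (3) then gives $\|\widehat\beta_\gamma-\beta^*\|\le C\|\nabla\ell_\gamma(\beta^*)\|$, where

$$
\nabla\ell_\gamma(\beta^*)=\big(\overline{\mathbf x\mu^*}-\bar{\mathbf x}\,\bar y\big)-\gamma\big(\overline{\mathbf xy}-\bar{\mathbf x}\,\bar y\big).
$$

By Lemma D.1, each of the four averages is likely within $C\epsilon$ of its expectation. These expectations have bounded norm.

Let $v=\operatorname{Cov}(\mathbf x,\mu^*)$. In a mismatched pair, $\mathbf x_i$ and $y_i$ are independent, so $\mathbf E\,\overline{\mathbf xy}=\mathbf E\mathbf x\,\mathbf Ey^*+\rho v$. Therefore

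$$
\|\nabla\ell_\gamma(\beta^*)-(1-\gamma\rho)v\|\le C\gamma\epsilon.
$$

Finally, let $\beta_1^*$ be the intercept and $u=\eta^*-\beta_1^*$. The sub-Gaussian norm of $u$ is at most $Ks$, and (C1) gives $|\mu^*-h(\beta_1^*)|\le C|u|e^{A|u|}$. Hence $\|v\|\le C\operatorname{Var}(\mu^*)^{1/2}\le Cs$. ∎

### A.2 Proof of Theorem 1

Put $\epsilon_*=\epsilon/\rho$. As before, we may assume that $\epsilon_*$ is below a small constant.

*Step 1: the population statistic.* For $\|\beta\|\le B$ and $\eta=\mathbf x^\top\beta$, define

$$
D_t(\beta)=t\,\mathbf E\big[e^{-\eta^2}\mathcal B(\eta^*,\eta)\big]+(1-t)\,\mathbf E\big[e^{-\eta^2}\mathcal B(\tilde\eta^*,\eta)\big].
$$

We claim that

$$
D_1(\beta)\le C\|\beta-\beta^*\|^2,\qquad D_t(\beta)\ge c(1-t)s^2\quad(0\le t\le1). \tag{8}
$$

By (4) and (C1), $\mathcal B(\eta_1,\eta)\le Ce^{C(|\eta|+|\eta_1|)}(\eta_1-\eta)^2$. The first bound follows from (A) and the Cauchy–Schwarz inequality.

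For the second, (C2) shows that $\mathcal B\ge0$ everywhere. By continuity, it also gives $\mathcal B(\eta_1,\eta)\ge c(\eta_1-\eta)^2$ for $|\eta|,|\eta_1|\le M$, with $M$ from Lemma D.2(a). The event $|\eta|\le M$ has probability at least $c$. Given $\mathbf x$, we can write $\tilde\eta^*-\eta=\tilde{\mathbf x}^\top(\beta^*-\eta e_1)$, where $e_1$ is the first basis vector and $\|\beta^*-\eta e_1\|\ge s$. By Lemma D.2(a), with conditional probability at least $c$, both $|\tilde\eta^*-\eta|\ge cs$ and $|\tilde\eta^*|\le M$ hold. This proves (8).

*Step 2: the sampling error.* By Proposition 1, all $\widehat\beta_\gamma$ with $1\le\gamma\le1/\rho$ lie within distance $r_0=C(s+\epsilon_*)$ of $\beta_1^*e_1$. Write

$$
e^{-\eta^2}q(y,\eta)=\sum_{m=0}^2a_m(\eta)\,y^m.
$$

By (C1), each $a_m$ is bounded and Lipschitz. For $\beta=\beta_1^*e_1+\Delta$, let $\varphi_m=a_m(\beta_1^*+\mathbf x^\top\Delta)-a_m(\beta_1^*)$. Then

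$$
\widehat D_\gamma(\beta)=\sum_{m=0}^2\Big\{a_m(\beta_1^*)\,\overline{y^m}+\gamma\,\overline{\varphi_my^m}-(\gamma-1)\,\overline{\varphi_m}\;\overline{y^m}\Big\}. \tag{9}
$$

We have $\mathbf E\,\overline{\varphi_my^m}=\rho\,\mathbf E[\varphi_m y^{*m}]+(1-\rho)\,\mathbf E\varphi_m\,\mathbf Ey^{*m}$. By (4), replacing each average in (9) by its expectation therefore yields $D_{\gamma\rho}(\beta)$.

Regard the summands of $\overline{\varphi_my^m}$ as continuous functions of $\Delta$ on $\{\|\Delta\|\le r_0\}$, with the supremum norm. Let $\varepsilon_i$ be independent random signs. On each independent group, symmetrization and contraction [28, Theorem 4.12] bound the expected norm of the centered sum by

$$
Cr_0\,\mathbf E\Big\|\sum_i\varepsilon_iy_i^m\mathbf x_i\Big\|\le Cr_0\sqrt{nd}.
$$

Each summand has second moment at most $Cr_0^2$ at every $\Delta$. The fourth moment of its norm is at most $Cr_0^4\,\mathbf E[\|\mathbf x_i\|^4y_i^{4m}]\le Cr_0^4d^2$. By Lemma D.1, $\overline{\varphi_my^m}$ is likely within $Cr_0\epsilon$ of its expectation, uniformly in $\Delta$. The same holds for $\overline{\varphi_m}$.

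Moreover, $|\mathbf E\varphi_m|\le Cr_0$, and $\overline{y^m}$ is likely within $C\nu$ of its expectation. Consequently, for $1\le\gamma\le1/\rho$,

$$
\big|\widehat D_\gamma(\widehat\beta_\gamma)-D_{\gamma\rho}(\widehat\beta_\gamma)\big|\le C(\nu+\epsilon_*s+\epsilon_*^2). \tag{10}
$$

*Step 3: the stopping rule.* The value $\gamma=1/\rho=n/(n-k)$ belongs to the grid. At this value, Proposition 1 gives $\|\widehat\beta_\gamma-\beta^*\|\le C\epsilon_*$, and hence $s\le s(\widehat\beta_\gamma)+C\epsilon_*$. By (8) and (10), condition (5) holds there once $\lambda\ge\lambda_0$.

The algorithm thus stops at some $\gamma$ with $t=\gamma\rho\in[\rho,1]$. Combining (5), (8), (10) and $s(\widehat\beta_\gamma)\le r_0$, we obtain

$$
(1-t)s^2\le C\lambda(\nu+\epsilon_*s+\epsilon_*^2).
$$

If $s\ge\epsilon_*$, it follows that $(1-t)s\le C\lambda(\nu/s+\epsilon_*)$. If $s<\epsilon_*$, then $(1-t)s\le\epsilon_*$. In both cases we also have $(1-t)s\le\alpha s$. Proposition 1 now gives the first bound of the theorem. The second follows from $a\wedge b\le\sqrt{ab}$. ∎

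## B Proof of Theorem 2

We may again assume that $\epsilon$ is below a small constant. Let $\omega=1$ for Gaussian and Poisson response and $\omega=0$ otherwise.

*Step 1: approximation of the estimating function.* For means in $h(I)$, the response is uniformly sub-exponential, so $\|y^b\|_{L^8}\le(Cb)^b$. For counts, $0\le(y)_b\le y^b$. For the Gamma and negative binomial families, $\prod_{j<b}(1+j/\kappa)\ge c^b\,b!$. Hence, in all cases,

$$
\|g_b(y)\|_{L^8}\le(Cb^\omega)^b,\qquad b\ge1. \tag{11}
$$

The function $h_I^a$ is bounded and Lipschitz, with constants at most $C^a$. The absolute values of the coefficients of $T_l$ sum to at most $3^l$, and so $\sum_{a,b}|c_{ab}|\le C^l$.

Write $\mu_j=h(\mathbf x_j^\top\beta^*)$, and insert into (7) the decomposition

$$
g_b(y_i)=\big\{g_b(y_i)-\mu_{\pi^*(i)}^b\big\}+\mu_i^b+\big\{\mu_{\pi^*(i)}^b-\mu_i^b\big\}.
$$

Given the covariates and $\pi^*$, the first terms are centered. They are also independent, because $\pi^*$ is injective. For each pair $(a,b)$, apply Lemma D.3(i) to the first terms and Lemma D.3(ii) to the second, with $u=10\cdot2^{a+b}$. The failure probabilities sum to less than $\delta/2$.

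The third terms contribute

$$
\frac1n\sum_{i:\,\pi^*(i)\ne i}\mathbf x_i\Big\{p_l\big(\mu_{\pi^*(i)}-h_I(\mathbf x_i^\top\beta)\big)-p_l\big(\mu_i-h_I(\mathbf x_i^\top\beta)\big)\Big\}.
$$

By (6) and Lemma D.2(b), this vector likely has norm at most $C(\alpha_r+\epsilon)/l$.

Define $U_l^0(\beta)=\mathbf E[\mathbf x\,p_l(\mu^*-h_I(\mathbf x^\top\beta))]$. Using (11), we conclude that with probability at least $1-\delta$, for all $l$ used by the algorithm,

$$
\sup_{\|\beta\|\le B}\|U_l(\beta)-U_l^0(\beta)\|\le E_l:=\frac{C\alpha_r}{l}+\Lambda_l\epsilon,\qquad \Lambda_l=(Cl^{2\omega})^l\ge1. \tag{12}
$$

The rest of the proof is deterministic.

*Step 2: the degrees.* If $l_j\ge3$, then $l_j\le2\Gamma(2^j)/\lambda$. By the definition of $\Gamma$,

$$
\log(l_j\Lambda_{l_j})\le Cl_j(1+\omega\log l_j)\le C\lambda^{-1}\log(16+2^j).
$$

For $\lambda\ge\lambda_0$, this gives $l_j\Lambda_{l_j}\le C2^{j/2}$, which is also true if $l_j=1$. Since $2^j\epsilon\le1$, we obtain

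$$
E_{l_j}\le C\big(\alpha_r/l_j+2^j\epsilon\big),\qquad l_jE_{l_j}\le C(\alpha_r+\sqrt\epsilon). \tag{13}
$$

The last quantity is as small as needed if $c_0$ and $\epsilon$ are small.

*Step 3: the iteration.* Fix $l=l_j$. Let $\Delta=\beta^*-\beta$, $D=\|\Delta\|$, and $m=D\wedge(1/l)$. Since $I_0$ lies in the interior of $I$, the difference $\mu^*-h_I(\mathbf x^\top\beta)$ has the sign of $\mathbf x^\top\Delta$. Its absolute value lies between $c(|\mathbf x^\top\Delta|\wedge1)$ and $C|\mathbf x^\top\Delta|$. By (6) and Lemma D.2(a),

$$
\langle U_l^0(\beta),\Delta\rangle\ge c_1Dm,\qquad \|U_l^0(\beta)\|\le C_1m.
$$

Projection does not increase the distance to $\beta^*$. The distance $D_+$ after one update therefore satisfies

$$
D_+^2\le D^2-\frac2\lambda D(c_1m-E_l)+\frac1{\lambda^2}(C_1m+E_l)^2.
$$

By (13), we may assume that $2E_l/c_1\le1/l$. If $D\ge2E_l/c_1$, then $E_l\le c_1m/2$, and for $\lambda\ge\lambda_0$ we get

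$$
D_+^2\le D^2-\frac{c_1Dm}{2\lambda}\le\Big(1-\frac{c}{\lambda l}\Big)D^2.
$$

The last step uses $D\le2B$. If instead $D<2E_l/c_1$, then $D_+\le CE_l$. After the prescribed number of updates, the distance is thus at most $\max\{CE_l,2Bn^{-c\lambda}\}$. Since $\epsilon\ge n^{-1/2}$, for $\lambda\ge\lambda_0$ this yields

$$
\|\widehat\beta^{(j)}-\beta^*\|\le C_2\big(\alpha_r/l_j+2^j\epsilon\big),\qquad 0\le j\le J. \tag{14}
$$

*Step 4: selection.* Let $j_*$ be the smallest $j$ with $\alpha_r/l_j\le2^j\epsilon$. We have $j_*\le J$, because $\alpha_r\le1/2<2^J\epsilon$. As $l_j$ is nondecreasing, the right side of (14) is at most $2C_22^j\epsilon$ for all $j\ge j_*$. For $\lambda\ge4C_2$, the selected index is therefore at most $j_*$, and

$$
\|\widehat\beta-\beta^*\|\le 2\lambda\,2^{j_*}\epsilon.
$$

This proves the theorem if $j_*=0$. Otherwise, put $w=2^{j_*-1}$ and $u=\alpha_r/\epsilon$. Minimality of $j_*$ gives $w\,l_{j_*-1}<u$. Since $l_j\ge\max\{1,\Gamma(2^j)/(2\lambda)\}$, we have $1\le w<u$ and $w\Gamma(w)<2\lambda u$.

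If $w\le\sqrt u$, then $w\le Cu/\Gamma(u)$. If $w>\sqrt u$, then $\Gamma(w)\ge c\Gamma(u)$. In either case, $2^{j_*}\epsilon\le C\lambda\alpha_r/\Gamma(u)$. ∎

## C Proof of Theorem 3

Write $P_\eta$ for the law of the response at linear predictor $\eta$. Its natural parameter $\vartheta(\eta)$ is a $C^2$ function with positive derivative and values in the interior of the natural parameter space. We can therefore choose $I_1=[b_0-u_0,b_0+u_0]\subset I_0$ with the following property: for $\eta,\eta'\in I_1$, the map $\eta'\mapsto dP_{\eta'}/dP_\eta$ has two derivatives that are uniformly bounded in $L^2(P_\eta)$.

Unless specified otherwise, the non-constant covariates are independent and uniform on $[-1,1]$. Put

$$
a=\frac{\alpha}{\alpha+100\rho},\qquad\text{so that}\qquad \frac{\alpha}{100}\le a\le\alpha,\qquad 1-a\le100\rho.
$$

Our permutations are generated as follows. Each unit carries a label in $\{0,+,-\}$. The triples of covariates, response and label are i.i.d., the response is independent of the label given the covariates, and the label is nonzero with probability $a$. The map $\pi^*$ fixes the units with label $0$ and permutes each of the other two classes uniformly at random. If more than $k$ labels are nonzero, we take $\pi^*$ to be the identity instead.

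Such a map satisfies (L2). If the labels are independent of the covariates, it is a mixture of maps satisfying (L1), so any lower bound on a failure probability also holds for one of these fixed maps.

Let $\mathsf M$ be the law of the following pair $(\mathbf x,y)$. For label $0$, set $y=y^*$. Otherwise, draw $y$ afresh from the law of $y^*$ given the label.

**Lemma C.1.** *(i) Suppose that $\eta^*\in I_1$ almost surely. Let $L$ be the density of $(\mathbf x,y^*)$ with respect to the product of its marginals. Then $\chi^2:=\mathbf E(L(\mathbf x,\tilde y^*)-1)^2\le C\operatorname{Var}(\eta^*)$.*

*(ii) If, in addition, the variance of $\eta^*$ given each nonzero label is below a small constant, then the law of the merged file is within $1/20$ of $\mathsf M^{\otimes n}$ in total variation.*

*Proof.* (i) Choose $\eta_0\in I_1$ with $\vartheta(\eta_0)=\mathbf E\vartheta(\eta^*)$. Let $f_\eta=dP_\eta/dP_{\eta_0}$ and $f=\mathbf Ef_{\eta^*}$. The term linear in $y$ cancels in $\mathbf E\log f_{\eta^*}(y)$, so Jensen's inequality gives $f\ge c$. Hence

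$$
\chi^2=\mathbf E\int\frac{(f_{\eta^*}-f)^2}{f}\,dP_{\eta_0}\le C\,\mathbf E\|f_{\eta^*}-1\|_{L^2(P_{\eta_0})}^2\le C\operatorname{Var}(\vartheta(\eta^*))\le C\operatorname{Var}(\eta^*).
$$

(ii) The case $k=0$ is trivial. Otherwise $n\alpha\rho\ge1/2$. By Chebyshev's inequality, more than $k$ labels are nonzero with probability at most $100/(99^2n\alpha\rho)<0.021$. At this cost in total variation, we may ignore the replacement by the identity.

Condition on the labels and consider a nonzero class of size $m$, with its own $L$ and $\chi^2$. The following calculation is that of [24, 25]. Relative to the product of the marginals, the shuffled class has density $\mathbf E_\pi\prod_iL(\mathbf x_i,y_{\pi(i)})$. The second moment of this density is

$$
\mathbf E_\sigma\prod_{\text{cycles }O\text{ of }\sigma}\operatorname{tr}\big[(LL^*)^{|O|}\big],
$$

where $\sigma$ is a uniform permutation and $L$ is viewed as an integral operator. This operator has singular value one on the constants, and the squares of its other singular values sum to $\chi^2$. Each trace is thus at most $1+(\chi^2)^{|O|}$. Expanding the product bounds the second moment by

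$$
\sum_{S\subset\{1,\ldots,m\}}(\chi^2)^{|S|}\,\mathbf P(\sigma S=S)=\sum_{j=0}^m(\chi^2)^j\le\frac1{1-\chi^2}.
$$

Each of the two classes therefore contributes at most $\frac12\{\chi^2/(1-\chi^2)\}^{1/2}$ to the total variation. Part (i) completes the proof. ∎

We will also use the two-point bound. If two models are within $3/5$ in total variation, then every estimator errs in one of them by at least half the distance between their parameters, with probability at least $1/5$.

### C.1 Proof of Theorem 3 (a)

Here the labels take the values $0$ and $+$ and are independent of the covariates.

*First term.* Let $s=c\{(\sqrt{d/n}/\rho)\wedge(\log n)^{-1/2}\}$ with $c$ small. For $\tau\in\{-1,1\}^{d-1}$, put $\beta_\tau=(b_0,s\tau/\sqrt{d-1})$. Take the uniform design conditioned on $\mathbf x^\top\beta_\tau\in I_1$.

The conditioning event has a probability $p$ that does not depend on $\tau$. Hoeffding's inequality gives $1-p\le2\exp\{-u_0^2/(2s^2)\}$. For small $c$, it follows that $p^{-n}\le1.01$, that the design satisfies (A), and that $\operatorname{Var}(\eta^*)\le s^2$.

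By symmetry, the law of $y^*$ does not depend on $\tau$. Let $Q$ be its product with the unconditioned design. Then

$$
\frac{d\mathsf M_\tau}{dQ}=p^{-1}\,\mathbb I(\mathbf x^\top\beta_\tau\in I_1)\,\{1+(1-a)(L-1)\}.
$$

By Lemma C.1(i), for small $c$ the second moment of $d\mathsf M_\tau^{\otimes n}/dQ^{\otimes n}$ is at most

$$
p^{-n}(1+C\rho^2s^2)^n\le1.01\,e^{(d-1)/80}.
$$

The event $\|\widehat\beta-\beta_\tau\|<s/2$ requires that fewer than $(d-1)/4$ slopes of $\widehat\beta$ have the wrong sign. For any value of $\widehat\beta$, the fraction of $\tau$ for which this holds is at most

$$
\tfrac12\wedge e^{-(d-1)/8}\le2^{-0.9}e^{-(d-1)/80}.
$$

By the Cauchy–Schwarz inequality, the probability of the event under $\mathsf M_\tau^{\otimes n}$, averaged over $\tau$, is at most $(1.01\cdot2^{-0.9})^{1/2}<3/4$. By Lemma C.1(ii), the corresponding average for the merged file is at most $4/5$. So $s$ is unavoidable.

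*Second term.* If $a\le n^{-1/2}$, the second term is at most ten times the first. Otherwise, let $s=c(a\sqrt n)^{-1/2}$. Compare the parameter $(b_0,s,0,\ldots,0)$ under the random permutation with the parameter $(b_0,(1-a)s,0,\ldots,0)$ under the identity.

Let $w$ be the second entry of $\mathbf x$. In the first model, $\mathsf M$ draws $y$ from $P_{b_0+sW}$, where $W=w$ with probability $1-a$ and $W=\tilde w$ otherwise. We have $\mathbf E[W\mid w]=(1-a)w$ and $\operatorname{Var}(W\mid w)\le4a$. Expand the likelihood ratio to second order about $b_0+(1-a)sw$. The linear term vanishes, so the $\chi^2$-divergence of $\mathsf M$ from the law of a pair in the second model is at most $Ca^2s^4=Cc^4/n$.

For small $c$, the two product laws are within $1/2$ in total variation. The parameters differ by $as=c\sqrt a\,n^{-1/4}$. Lemma C.1(ii) and the two-point bound show that the second term is unavoidable. The sum of the two terms is at most twice the larger one. ∎

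### C.2 Proof of Theorem 3 (b)

Use the same labels, and let the second covariate $w$ be a random sign. Take the parameter $(b_0,s,0,\ldots,0)$ for a small constant $s$. Under $\mathsf M$, the response given $w=\pm1$ is Bernoulli with mean

$$
m_\pm=(1-a)\,h(b_0\pm s)+a\,\mathbf Ey^*.
$$

Define $b'$ and $s'$ by $h(b'\pm s')=m_\pm$. Then $\mathsf M$ is exactly the law of a correct pair with parameter $(b',s',0,\ldots,0)$, and $b'\pm s'\in[b_0-s,b_0+s]$. Since $h(b_0+s)-m_+\ge ca$, the two parameters are at distance at least $ca$. Lemma C.1(ii) and the two-point bound give the claim. ∎

### C.3 Proof of Theorem 3 (c)

Assume $k\ge1$. Fix a small constant $s$ and an integer $m\ge1$, and write $\mu(t)=h(b_0+st)$ for $|t|\le1$.

*Step 1: matching moments.* Bernstein's inequality states that a polynomial $p$ of degree at most $m$ on $[\mu_-,\mu_+]$ satisfies $|p'(\mu)|\le m\|p\|_\infty/\sqrt{(\mu-\mu_-)(\mu_+-\mu)}$. For $0<\tau\le1/2$, it follows that

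$$
|p(\mu(\tau))-p(\mu(-\tau))|\le Cm\tau\sup_{|t|\le1}|p(\mu(t))|.
$$

Take $\tau=ca/m$ with $c$ small. By the Hahn–Banach and Riesz theorems, there is a signed measure $F$ on $[-1,1]$, of total variation norm at most one, such that

$$
\int p(\mu(t))\,F(dt)=\frac{2-a}{a}\big\{p(\mu(\tau))-p(\mu(-\tau))\big\}\qquad\text{whenever }\deg p\le m.
$$

Taking $p=1$ shows that its positive and negative parts $F_+$ and $F_-$ have the same mass, which is at most $1/2$. Complete $F_\mp$ to a probability measure $G_\pm$ by adding a multiple of the uniform law on $\{-1,1\}$. With $\mathsf D_t$ denoting the point mass at $t$, put

$$
\mathsf T_\pm=(1-a/2)\,\mathsf D_{\pm\tau}+(a/2)\,G_\pm.
$$

Since $G_+-G_-=-F$, the first $m$ moments of $\mu(t)$ agree under $\mathsf T_+$ and $\mathsf T_-$.

*Step 2: the two models.* For $\sigma\in\{-1,1\}$, let $\beta_\sigma=(b_0,s,\sigma s\tau,0,\ldots,0)$ and $\mathbf x=(1,w,z,\ldots)$. Each unit draws a fair sign $\zeta$.

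- With probability $1/2$, it has $(w,z)=(0,\sigma\zeta)$, so that $\eta^*=b_0+s\zeta\tau$.
- Otherwise, it has $z=0$ and $w\sim G_\zeta$, so that $\eta^*=b_0+sw$.

Independently, the unit receives the label $\zeta$ with probability $a$ and the label $0$ otherwise.

The design does not depend on $\sigma$. It puts mass $1/4$ on each of the points $(w,z)=(0,\pm1)$ and mass at least $1/8$ on each of $(\pm1,0)$, so (A) holds. For small $s$, Lemma C.1 applies to both models.

Given the label $\zeta$, the variable $(\eta^*-b_0)/s$ has law $\frac12\mathsf D_{\zeta\tau}+\frac12G_\zeta$ in both models. Hence $\mathsf M_1$ and $\mathsf M_{-1}$ coincide on $\{z=0\}$. Given $z=\pm1$, the response has law $\int P_{b_0+st}\,\mathsf T_{\sigma z}(dt)$ under $\mathsf M_\sigma$.

*Step 3: distance between the models.* Let $f_\mu$ be the density, with respect to $P_{b_0}$, of the member of the family with mean $\mu$. Put $\phi_\pm=\int f_{\mu(t)}\,\mathsf T_\pm(dt)$. The natural parameters at $t=\pm\tau$ lie on opposite sides of $\vartheta(b_0)$. So for each $y$, one of $f_{\mu(\pm\tau)}(y)$ is at least $c$, and thus $\phi_++\phi_-\ge c$. The squared Hellinger distance between $\mathsf M_1$ and $\mathsf M_{-1}$ is therefore at most $C\|\phi_+-\phi_-\|_{L^2(P_{b_0})}^2$.

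For binomial response, $f_\mu$ is a polynomial in $\mu$ whose degree is the number of trials. Taking $m$ to be this number gives $\phi_+=\phi_-$.

In the other cases, $\mu\mapsto f_\mu$ extends to a holomorphic $L^2(P_{b_0})$-valued function on a complex disc about $\mu(0)$. Let $\varrho$ be the radius of this disc and $S(\varrho)$ a bound for the norm on it. If $|\mu-\mu(0)|\le\varrho/2$, Cauchy's estimates bound the Taylor remainder after degree $m$ by $2S(\varrho)(|\mu-\mu(0)|/\varrho)^{m+1}$. The Taylor polynomial cancels in $\phi_+-\phi_-$ by Step 1. Since $|\mu(t)-\mu(0)|\le Cs|t|$ and $\tau\le a$, we obtain

$$
\|\phi_+-\phi_-\|_{L^2(P_{b_0})}\le Ca\,S(\varrho)\,(Cs/\varrho)^{m+1}.
$$

For Gamma and negative binomial response, fix $\varrho$ and take $s$ small. The right side is then at most $Cae^{-m}$.

For Gaussian and Poisson response, $f_\mu$ is entire, and direct calculation gives

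$$
\|f_\mu\|^2_{L^2(P_{b_0})}=\exp\{|\mu-\mu(0)|^2/V(\mu(0))\}.
$$

With $\varrho=\sqrt m$ and $s$ small, the right side is at most $Cam^{-m/2}$.

In both cases, take $m=\lceil C\,\Gamma(\alpha\sqrt n)\rceil$ with $C$ large. Then $n$ times the squared Hellinger distance is small enough that $\mathsf M_1^{\otimes n}$ and $\mathsf M_{-1}^{\otimes n}$ are within $1/2$ in total variation. By Lemma C.1(ii), the laws of the two merged files are within $3/5$. Finally,

$$
\|\beta_1-\beta_{-1}\|=2s\tau\ge c\,\alpha/\Gamma(\alpha\sqrt n),
$$

and the two-point bound completes the proof. ∎

## D Proofs of technical lemmas

We use the following inequality of Einmahl and Li [27]. If $Z_i$ are independent centered elements of a separable Banach space, then for all $t>0$,

$$
\mathbf P\Big(\Big\|\sum Z_i\Big\|\ge2\,\mathbf E\Big\|\sum Z_i\Big\|+t\Big)\le\exp\Big(-\frac{t^2}{3v}\Big)+\frac{C\sum\mathbf E\|Z_i\|^4}{t^4}. \tag{15}
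$$

Here $C$ is universal, and $v$ is the supremum of $\sum\mathbf Ef(Z_i)^2$ over linear functionals $f$ of norm at most one. In a space of continuous functions on a compact set, it suffices to consider point evaluations.

**Lemma D.1.** *Let $Z_1,\ldots,Z_n$ be elements of a separable Banach space that split into at most three groups of independent elements. Let $D\ge1$. Suppose that $\mathbf Ef(Z_i)^2\le1$ for all functionals of norm at most one, that $\mathbf E\|Z_i\|^4\le D^2$, and that the centered sum over each group has expected norm at most $\sqrt{nD}$. Then for $u\ge1$,*

$$
\mathbf P\bigg(\Big\|\frac1n\sum_i(Z_i-\mathbf EZ_i)\Big\|>Cu\sqrt{\frac{D+\log(1/\delta)}n}\bigg)\le\frac\delta{u^2}.
$$

*In a Hilbert space, the condition on the expected norm follows from the fourth moment condition.*

*Proof.* Apply (15) to each group with $t=C'u\sqrt{n\{D+\log(1/\delta)\}}$. For large $C'$, the exponential term is at most $\delta/(6u^2)$. The other term is at most $C/(C'^4u^4n)$, which is also at most $\delta/(6u^2)$ because $\delta\ge1/n$. The last statement follows from the orthogonality of independent centered summands. ∎

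**Lemma D.2.** *Assume (A).*

*(a) There are constants $c,M$ such that for all $\|v\|=1$ and $\|\beta\|\le B$,*

$$
\mathbf P\big(|\mathbf x^\top v|\ge c,\ |\mathbf x^\top\beta|\le M\big)\ge2c.
$$

*If $\epsilon$ is small, it is likely that all these events have empirical frequency at least $c$.*

*(b) It is likely that $\frac1n\sum_{i\in S}|\mathbf x_i^\top v|\le C(\alpha_r+\epsilon)$ for all $\|v\|=1$ and all $S\subset\{1,\ldots,n\}$ with $|S|\le k$.*

*(c) Let $\varphi$ be $1$-Lipschitz with $|\varphi|\le1$, and let $\varepsilon_i$ be independent random signs. For every $j$,*

$$
\mathbf E\sup_{\|\beta\|\le B}\Big\|\sum_{i\le j}\varepsilon_i\,\mathbf x_i\,\varphi(\mathbf x_i^\top\beta)\Big\|\le C\sqrt{jd}.
$$

*Proof.* (a) The Paley–Zygmund inequality gives $\mathbf P(|\mathbf x^\top v|\ge c)\ge3c$ for small $c$. Markov's inequality gives $\mathbf P(|\mathbf x^\top\beta|>M)\le c$ for large $M$. The events are Boolean combinations of four halfspaces, so they form a class of VC dimension $O(d)$. By [29, Theorem 8.3.23] and the bounded differences inequality, their frequencies are likely all within $C\epsilon$ of their probabilities.

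(b) The bound $r\alpha$ is immediate, and we may assume $k\ge1$. For fixed $S$, $v$ and signs, $\sum_{i\in S}\pm\mathbf x_i^\top v$ has mean at most $Ck$, and after centering it has sub-Gaussian norm at most $C\sqrt k$. Take a union bound over the at most $(2en/k)^k$ signed sets and over a $1/2$-net of the sphere with at most $5^d$ points. This gives the bound

$$
\frac Cn\Big(k+\sqrt{k\{k\log(2en/k)+d+\log(1/\delta)\}}\Big)\le C\big(\alpha\sqrt{\log(e/\alpha)}+\epsilon\big).
$$

(c) If $j<d$, bound the supremum by $\sqrt j$ times the operator norm of the matrix with rows $\mathbf x_1^\top,\ldots,\mathbf x_j^\top$. This norm has expectation at most $C(\sqrt j+\sqrt d)$ [29, §4.6].

Let $j\ge d$. The centered variable $\varepsilon\,\mathbf x^\top v\,\varphi(\mathbf x^\top\beta)$ vanishes at $v=0$. On $\{\|v\|\le1,\|\beta\|\le B\}$, it is $C$-Lipschitz in $(v,\beta)$ with respect to the sub-exponential norm, since a product of two sub-Gaussian variables is sub-exponential. This parameter set has $2^{-m}$-nets of size at most $e^{Cdm}$. Chaining along these nets with Bernstein's inequality bounds the expectation by

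$$
C\sum_{m\ge1}2^{-m}\big(\sqrt{jdm}+dm\big)\le C\sqrt{jd}.\qquad∎
$$

**Lemma D.3.** *Assume (A), and let $\varphi$ be as in Lemma D.2(c). Let $Z$ be the supremum over $\|\beta\|\le B$ of the norm of either of the following vectors:*

*(i) $\frac1n\sum_i\xi_i\,\mathbf x_i\varphi(\mathbf x_i^\top\beta)$, where, given a $\sigma$-field that contains the covariates, the $\xi_i$ are independent and centered with eighth moments at most one;*

*(ii) $\frac1n\sum_ig(\mathbf x_i)\,\mathbf x_i\varphi(\mathbf x_i^\top\beta)$ minus its expectation, where $|g|\le1$.*

*Then $\mathbf P(Z>Cu\epsilon)\le\delta/u^2$ for all $u\ge1$.*

*Proof.* Let $W_i$ be i.i.d. with $\mathbf P(W_i>w)=w^{-8}$ for $w\ge1$, independent of the covariates and of the random signs $\varepsilon_i$. Put

$$
Z'=2\sup_{\|\beta\|\le B}\Big\|\frac1n\sum_i\varepsilon_iW_i\,\mathbf x_i\,\varphi(\mathbf x_i^\top\beta)\Big\|.
$$

In case (i), Markov's inequality allows a conditional coupling with $|\xi_i|\le W_i$. In case (ii), $|g(\mathbf x_i)|\le1\le W_i$. Symmetrization and the contraction principle [28, Theorem 4.4], applied conditionally in case (i), give

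$$
\mathbf E(Z-z)_+\le\mathbf E(Z'-z)_+\qquad\text{for all }z>0.
$$

Write $W_i=\int_0^\infty\mathbb I(W_i>w)\,dw$ and apply Lemma D.2(c) to the indices with $W_i>w$. By Jensen's inequality,

$$
n\,\mathbf EZ'\le C\int_0^\infty\sqrt{nd\,\mathbf P(W_1>w)}\,dw\le C\sqrt{nd}.
$$

Now view the summands of $Z'$ as the continuous functions $(v,\beta)\mapsto\varepsilon_iW_i\,\mathbf x_i^\top v\,\varphi(\mathbf x_i^\top\beta)$ on $\{\|v\|\le1,\|\beta\|\le B\}$. They are independent, their pointwise second moments are at most $C$, and the fourth moments of their norms are at most $Cd^2$. Lemma D.1 gives $\mathbf P(Z'>C'u\epsilon)\le\delta/u^2$ for $u\ge1$. Therefore

$$
\mathbf P(Z>2C'u\epsilon)\le\frac{\mathbf E(Z'-C'u\epsilon)_+}{C'u\epsilon}\le\frac1u\int_u^\infty\frac{\delta}{w^2}\,dw=\frac\delta{u^2}.\qquad∎
$$
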